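# Pointwise minimization in distributionally robust water diversion: a short proof of well-posedness and convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The diversion of streamflow must often be planned from an imperfectly known discharge distribution. Yoshioka et al. (2026) modeled this task with two conditional value-at-risk terms and a relative entropy penalty. Their main result is that the problem is well-posed and that its strictly convex regularization converges, with a linear rate for the optimal value. Their proof uses exponential moments of the discharge and weak compactness in a Hilbert space. We give a shorter proof that uses neither. Once two scalar thresholds are fixed, the best diversion ratio can be chosen separately at each discharge value. The resulting cost is bounded, because the cost of diverting all the water does not depend on the discharge. What remains is to minimize a continuous function over a compact subset of the plane. The proof applies to every discharge distribution and gives an explicit error constant and strong convergence of the minimizers. It also yields the continuity of the optimal diversion ratio and the convergence of the discretized problem.

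## 1. Introduction

### 1.1 Background

A river manager who diverts water faces the opposite risks of leaving too little and too much flow in the main channel. The conditional value-at-risk (CVaR) measures both, and it can be written as a minimum over a scalar threshold (Rockafellar and Uryasev, 2000). Yoshioka et al. (2026) combined two such measures with a penalized worst-case distortion of the discharge distribution. The decision variables are the two thresholds and a diversion ratio, which is a function of the discharge. The problem is therefore infinite-dimensional and nonsmooth.

Their main result consists of their Propositions 4–8. The optimal thresholds lie in a compact set, and the objective is lower semi-continuous and convex and attains its infimum. The regularized objective is strictly convex and has a unique minimizer. Finally, the regularized values converge linearly, and the regularized minimizers accumulate at a minimizer of the original problem.

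Their proof, which is the only one known to us, follows the direct method. A Lipschitz estimate in a weighted $L^2$ space is derived from exponential moments of the discharge. These moments are verified separately for mixed moving average processes under smallness conditions on the parameters. Convexity then gives weak lower semi-continuity, and weak compactness gives the minimizers and their limits. The direct method is also the usual approach to smoothed risk measures in problems constrained by partial differential equations (Kouri and Surowiec, 2016; Kouri and Surowiec, 2020; Antil et al., 2026).

### 1.2 Objective and contribution

Our aim is to prove this result in full by elementary means. We minimize over the diversion ratio before taking the expectation, and we observe that the minimized cost is a bounded continuous function of the discharge. This removes the Lipschitz estimate, the weak lower semi-continuity theorem, and weak compactness from the proof. It also removes the moment assumption, so that Propositions 1–3 of Yoshioka et al. (2026), which serve to verify it, are not needed.

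The individual tools are classical. Minimization inside an expectation or a monotone risk functional is the interchangeability principle (Theorem 14.60 of Rockafellar and Wets (1998); Shapiro (2017); Proposition 3.6 of Pichler et al. (2019)). It has been applied at a fixed CVaR threshold by, among others, Farzaneh and Simeone (2026) and Löhr et al. (2026). The continuity of a unique minimizer is a case of the maximum theorem (Berge, 1963). The properties of the entropic functional used below are standard (Dupuis and Ellis, 1997; Föllmer and Schied, 2016). We verify the few cases that we need directly. Our contribution is to combine them with the two-sided bound (8), which reduces the problem to two dimensions without any condition on the distribution.

**Section 2** describes the model. **Section 3** states the main result and two supplements. **Section 4** gives explicit diversion rules, and **Section 5** concludes. All proofs are in **Appendix A**.

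## 2. Mathematical model

### 2.1 Decision variables and cost

The discharge is a nonnegative random variable $X$ with an arbitrary law $P$. The set $\mathfrak C$ of diversion ratios consists of the Borel maps $c:[0,+\infty)\to[0,1]$, identified when equal $P$-almost surely (a.s.), with the distance of $L^2(P)$.

Fix quantile levels $\alpha,\beta\in(0,1)$, weights $\lambda,\eta\ge0$, and a penalty parameter $\mu>0$. Write

$$a=\frac{\lambda}{\alpha},\qquad b=\frac{\eta}{1-\beta},\qquad C=a+b.$$

The diversion effort is $h(s)=g(|s-\hat c|)$, where $\hat c\in[0,1]$ and $g:[0,1]\to[0,+\infty)$ is continuous, increasing, and strictly convex. Then $h$ is continuous, nonnegative, and strictly convex. For two points at different distances from $\hat c$, the strictness comes from that of $g$. For two points at the same distance, it comes from the triangle inequality.

For $\tau\ge0$, we use the Chen–Harker–Kanzow–Smale smoothing function (see Chen and Mangasarian, 1996)

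$$m_\tau(y)=\frac{y+\sqrt{y^2+4\tau^2}}{2},\qquad y\in\mathbb R. \tag{1}$$

It is continuous in $(\tau,y)$ and convex in $y$, strictly so if $\tau>0$. It satisfies

$$\max\{y,0\}=m_0(y)\le m_\tau(y)\le m_0(y)+\tau. \tag{2}$$

The cost at the discharge $x\ge0$, thresholds $u,w\ge0$, and ratio $s\in[0,1]$ is

$$F_\tau(x,u,w,s)=h(s)+a\,m_\tau\big(u-(1-s)x\big)+b\,m_\tau\big((1-s)x-w\big). \tag{3}$$

Let $Q$ be the set of $(u,w)\in[0,+\infty)^2$ such that $u=0$ if $\lambda=0$ and $w=0$ if $\eta=0$.

***Remark 1*** If $\lambda,\eta>0$, then $Q=[0,+\infty)^2$. A threshold with zero weight does not occur in the objective, so any claim of uniqueness or compactness requires fixing it.

### 2.2 Model ambiguity

Let $\phi(t)=t\ln t-t+1$. Let $\Omega$ be the set of positive densities $\omega=\omega(X)$ with $\mathbb E[\omega]=1$ and finite divergence $\mathbb E[\phi(\omega)]$. The distributionally robust problem is

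$$W_\tau=\inf_{(u,w,c)\in Q\times\mathfrak C}\ \sup_{\omega\in\Omega}\Big\{-\lambda u+\eta w+\mathbb E\big[\omega F_\tau(X,u,w,c(X))\big]-\mu\,\mathbb E[\phi(\omega)]\Big\}. \tag{4}$$

The case $\tau=0$ is the original problem, and the case $\tau>0$ is its regularization. For a random variable $Y$ bounded below, set

$$R[Y]=\mu\ln\mathbb E\big[e^{Y/\mu}\big]\in(-\infty,+\infty]. \tag{5}$$

The Gibbs variational formula (**Lemma A.1**) turns (4) into

$$W_\tau=\inf_{Q\times\mathfrak C}J_\tau,\qquad J_\tau(u,w,c)=-\lambda u+\eta w+R\big[F_\tau(X,u,w,c(X))\big]. \tag{6}$$

These are problems (37) and (44) of Yoshioka et al. (2026). We use three properties of $R$. The first two are immediate from (5), and the third is Hölder's inequality.

- **(R1)** If $Y\le Y'$, then $R[Y]\le R[Y']$. If in addition $R[Y]=R[Y']<+\infty$, then $Y=Y'$ a.s.
- **(R2)** $R[Y+k]=R[Y]+k$ for every constant $k$.
- **(R3)** $R[\kappa Y+(1-\kappa)Y']\le\kappa R[Y]+(1-\kappa)R[Y']$ for $\kappa\in(0,1)$.

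***Remark 2*** Yoshioka et al. (2026) further assume that $g$ is smooth and that $P$ has a bounded continuous density that is positive on a half-line and vanishes elsewhere. They also assume

$$\mathbb E\big[X^ke^{2bX/\mu}\big]<+\infty\qquad(k=0,1,2). \tag{7}$$

Because $F_\tau\le g(1)+au+bx+C\tau$, the objective $J_\tau$ is finite everywhere in their setting. We do not assume (7).

## 3. Optimization problem

### 3.1 Pointwise reduction

We collect the scalar parameters as $\theta=(\tau,u,w)\in[0,+\infty)\times Q$. The first proposition involves no probability.

***Proposition 1*** *The function $s\mapsto F_\tau(x,u,w,s)$ has a unique minimizer $\sigma_\theta(x)$ in $[0,1]$. Both $\sigma_\theta(x)$ and the minimum value $f_\theta(x)$ are continuous in $(\theta,x)$, and*

$$a\max\{u-x,0\}\le f_\theta(x)\le h(1)+au+C\tau. \tag{8}$$

The upper bound does not depend on $x$, which is why no moment of $X$ is required. The lower bound confines the thresholds. Define the reduced objective

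$$\Phi(\theta)=J_\tau(u,w,\sigma_\theta)=-\lambda u+\eta w+R[f_\theta(X)]. \tag{9}$$

### 3.2 Well-posedness and regularization

The following is the main result.

***Theorem 1*** *For every law $P$ on $[0,+\infty)$, the following statements hold.*

*(a) For each $\tau\ge0$, the value $W_\tau$ is finite and attained. The minimizers of $J_\tau$ are exactly the triples $(u,w,\sigma_{(\tau,u,w)})$ for which $(u,w)$ minimizes $\Phi(\tau,\cdot,\cdot)$. For each $T>0$, one compact set $D\subset Q$ contains all optimal thresholds for all $\tau\in[0,T]$.*

*(b) For each $\tau\ge0$, the objective $J_\tau$ is convex and lower semi-continuous. If $\tau>0$, it is strictly convex where it is finite, and its minimizer is unique.*

*(c) For each $\tau\ge0$,*

$$0\le W_\tau-W_0\le\Big(\frac\lambda\alpha+\frac\eta{1-\beta}\Big)\tau. \tag{10}$$

*(d) If $\tau_n\to+0$, then a subsequence of the minimizers of $J_{\tau_n}$ converges to a minimizer of $J_0$. The diversion ratios converge locally uniformly and in $L^2(P)$.*

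In the setting of **Remark 2**, (a) gives Proposition 4 of Yoshioka et al. (2026) and their existence statement. Part (b) gives their Propositions 5–7, and (c) and (d) give their Proposition 8. Since (d) applies to every subsequence, every weak limit of regularized minimizers is a minimizer of $J_0$.

### 3.3 Uniqueness of the limit and discretization

The two supplements in this subsection are not used in the proof of **Theorem 1**.

Unless $\lambda=\eta=0$, the objective $J_0$ is not strictly convex, because $J_0(u,w,1)=h(1)+(a-\lambda)u+\eta w$. The continuity of the optimal diversion ratio nevertheless identifies the limit in the setting of **Remark 2**.

***Proposition 2*** *If the support of $P$ is an interval, then $J_0$ has a unique minimizer. Hence the whole sequence converges in **Theorem 1**(d).*

The problem is discretized by replacing $P$ with a finitely supported law $P_N$, to which **Theorem 1** applies as it stands. Section 3.4 of Yoshioka et al. (2026) makes the convergence of this procedure conditional on the continuity of the optimal cost and on a further inequality between the objectives. Neither has to be assumed.

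***Proposition 3*** *Suppose that $P_N\to P$ in distribution and $\tau_N\to\tau\ge0$. Then the optimal value for $(P_N,\tau_N)$ converges to $W_\tau$. Any corresponding minimizers, written as in **Theorem 1**(a), have a subsequence converging to a minimizer of $J_\tau$ in the sense of **Theorem 1**(d).*

## 4. Applications

We take $g(t)=t^2/2$ and $\tau=0$, for which the pointwise minimizer is explicit. An asterisk marks an optimal variable, and $x>0$ throughout.

### 4.1 Case 1: Low flow

Let $\hat c=1$, $\lambda>0$, and $\eta=0$. With $t=1-s$, the cost is $t^2/2+a\max\{u-tx,0\}$. Its derivative is $t-ax$ for $t<u/x$ and $t$ for $t>u/x$. Therefore,

$$c^*(x)=1-\min\Big\{1,\ ax,\ \frac{u^*}{x}\Big\}. \tag{11}$$

This ratio tends to 1 as $x\to+0$ and vanishes exactly when $1/a\le x\le u^*$. For large $x$, it is increasing and concave. These features agree with the computations reported by Yoshioka et al. (2026).

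### 4.2 Case 2: High flow

Let $\hat c=0$, $\lambda=0$, and $\eta>0$. The cost is $s^2/2+b\max\{(1-s)x-w,0\}$. Its derivative is $s-bx$ for $s<1-w/x$ and $s$ for $s>1-w/x$. Therefore,

$$c^*(x)=\max\Big\{0,\ \min\Big\{bx,\ 1-\frac{w^*}{x}\Big\}\Big\}. \tag{12}$$

Diversion begins when the discharge exceeds $w^*$. In both cases, the law $P$ and the parameter $\mu$ affect the rule only through one threshold.

## 5. Conclusion

We reduced the distributionally robust diversion problem to the minimization of a continuous function of two variables. Existence and convergence of the minimizers then followed from bounded convergence and compactness in the plane. The same argument gave the convergence of the discretized problem.

The proof relies on two features of the model: the ratio can be chosen separately at each discharge value, and complete diversion is admissible. A capacity limit on the diversion channel would remove the upper bound in (8), and a tail condition on the discharge would then be needed when $\eta>0$.

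## Appendix A: Proofs of the theorem, propositions, and a lemma

***Proof of Proposition 1***

The function is continuous and strictly convex on $[0,1]$, so it has a unique minimizer. Let $(\theta_n,x_n)\to(\theta,x)$. For every $s\in[0,1]$,

$$F_{\tau_n}\big(x_n,u_n,w_n,\sigma_{\theta_n}(x_n)\big)\le F_{\tau_n}(x_n,u_n,w_n,s).$$

Passing to the limit shows that every accumulation point of $\sigma_{\theta_n}(x_n)$ is a minimizer at $(\theta,x)$, and so equals $\sigma_\theta(x)$. Thus $\sigma$ is continuous, and so is $f$.

For the upper bound in (8), take $s=1$ in (3) and use (2). For the lower bound, keep only the second term of (3) and use $(1-s)x\le x$.

□

***Proof of Theorem 1***

(a) By **Proposition 1** and bounded convergence, $\Phi$ is finite and continuous. By (R1) and the uniqueness of the pointwise minimizer,

$$J_\tau(u,w,c)\ge\Phi(\tau,u,w),\quad\text{with equality if and only if } c=\sigma_{(\tau,u,w)}\text{ a.s.} \tag{13}$$

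This gives the description of the minimizers.

Choose $r\ge0$ with $P([0,r])\ge1/2$. The lower bound in (8) gives $\mathbb E[e^{f_\theta(X)/\mu}]\ge\frac12e^{a(u-r)/\mu}$. Together with the upper bound, this yields

$$\Phi(\tau,u,w)\ge(a-\lambda)u+\eta w-ar-\mu\ln2,\qquad \Phi(\tau,0,0)\le h(1)+C\tau. \tag{14}$$

Hence, for $\tau\le T$, we have $\Phi(\tau,u,w)>\Phi(\tau,0,0)$ outside

$$D=\big\{(u,w)\in Q:\ (a-\lambda)u+\eta w\le h(1)+CT+ar+\mu\ln2\big\}. \tag{15}$$

This set contains the origin, and it is compact because $a>\lambda$ whenever $\lambda>0$. The continuous function $\Phi(\tau,\cdot,\cdot)$ therefore attains its infimum, and does so only in $D$.

(b) For each $x$, the cost (3) is convex in $(u,w,s)\in Q\times[0,1]$. It is strictly convex if $\tau>0$. Indeed, if two points differ in $s$, the term $h$ gives a strict inequality. Otherwise they differ in a threshold, and the corresponding term $m_\tau$ gives one.

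For $Z=(u,w,c)$, write $Y(Z)=F_\tau(X,u,w,c(X))$. By (R1) and (R3), for $\kappa\in(0,1)$,

$$\begin{aligned}R\big[Y(\kappa Z_1+(1-\kappa)Z_2)\big]&\le R\big[\kappa Y(Z_1)+(1-\kappa)Y(Z_2)\big]\\&\le\kappa R[Y(Z_1)]+(1-\kappa)R[Y(Z_2)].\end{aligned} \tag{16}$$

If $\tau>0$, $Z_1\ne Z_2$, and the last line is finite, then the first inequality is strict by (R1). This proves the claims on convexity and uniqueness.

If $Z_n\to Z$, take a subsequence that realizes $\liminf J_\tau(Z_n)$ and along which $c_n\to c$ a.s. Fatou's lemma then gives $J_\tau(Z)\le\liminf J_\tau(Z_n)$.

(c) By (2), $F_0\le F_\tau\le F_0+C\tau$. By (R1) and (R2), $J_0\le J_\tau\le J_0+C\tau$. Taking infima gives (10).

(d) By (a), the optimal thresholds $(u_n,w_n)$ converge along a subsequence to some $(u,w)\in Q$. By the continuity of $\Phi$ and (c),

$$\Phi(0,u,w)=\lim_{n\to+\infty}\Phi(\tau_n,u_n,w_n)=\lim_{n\to+\infty}W_{\tau_n}=W_0.$$

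Thus $(u,w,\sigma_{(0,u,w)})$ minimizes $J_0$. The joint continuity of $\sigma$ gives $\sigma_{(\tau_n,u_n,w_n)}\to\sigma_{(0,u,w)}$ locally uniformly. Convergence in $L^2(P)$ follows by bounded convergence.

□

***Proof of Proposition 2***

Let $Z_i=(u_i,w_i,c_i)$ $(i=1,2)$ minimize $J_0$. Then (16) with $\kappa=1/2$ holds with equality throughout. By (R1), the midpoint inequality for each of the three convex terms of (3) is an equality a.s. The first term gives $c_1=c_2=c$ a.s., where $c$ can be taken continuous by **Theorem 1**(a). The function $y(x)=(1-c(x))x$ then maps the support of $P$ onto an interval $I$.

Suppose that $u_1<u_2$, so that $\lambda>0$. The midpoint inequality for the second term is strict wherever $u_1<y(x)<u_2$. This open set of $x$ is therefore $P$-null and misses the support. Hence $I\subset(-\infty,u_1]$ or $I\subset[u_2,+\infty)$.

By (R2), each $J_0(\cdot,w_i,c)$ is affine on $[u_1,u_2]$, with slope $a-\lambda>0$ in the first case and $-\lambda<0$ in the second. This contradicts the optimality of $Z_2$ or $Z_1$, respectively. By symmetry, $u_1=u_2$. The same argument for the third term, with the slopes $\eta>0$ and $\eta-b<0$, gives $w_1=w_2$.

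□

***Proof of Proposition 3***

Let $\Phi_N$ be the reduced objective for $P_N$. The laws $P_N$ are tight, so one $r$, and hence one set $D$ in (15), serves for all $N$.

Suppose that $\theta_N\to\theta$. By **Proposition 1**, the functions $e^{f_{\theta_N}/\mu}$ are uniformly bounded and converge locally uniformly to the bounded continuous function $e^{f_\theta/\mu}$. Tightness gives

$$\int\big|e^{f_{\theta_N}/\mu}-e^{f_\theta/\mu}\big|\,\mathrm dP_N\to0.$$

Convergence in distribution then gives $\Phi_N(\theta_N)\to\Phi(\theta)$.

Take a subsequence along which the optimal thresholds $(u_N,w_N)\in D$ converge to some $(u,w)$. For every $(u',w')\in Q$,

$$\Phi(\tau,u,w)=\lim\Phi_N(\tau_N,u_N,w_N)\le\lim\Phi_N(\tau_N,u',w')=\Phi(\tau,u',w'). \tag{17}$$

Thus $(u,w)$ is optimal, and the values converge to $W_\tau$ along this subsequence. Every subsequence contains such a subsequence, so the whole sequence of values converges. The diversion ratios converge as in **Theorem 1**(d).

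□

Finally, we prove the classical formula that connects (4) and (6).

***Lemma A.1*** *For every nonnegative Borel function $Y$ of $X$,*

$$R[Y]=\sup_{\omega\in\Omega}\big\{\mathbb E[\omega Y]-\mu\,\mathbb E[\phi(\omega)]\big\}. \tag{18}$$

***Proof of Lemma A.1***

If $Y$ is bounded, then $\omega^*=e^{(Y-R[Y])/\mu}$ belongs to $\Omega$. For each $\omega\in\Omega$, expanding $\phi$ gives

$$\mathbb E[\omega Y]-\mu\,\mathbb E[\phi(\omega)]=R[Y]-\mu\,\mathbb E\big[\omega^*\phi(\omega/\omega^*)\big].$$

Since $\phi\ge0$ and $\phi(1)=0$, we obtain (18). For general $Y$, apply this to $\min\{Y,n\}$, take the supremum over $n$ on both sides, and use monotone convergence.

□
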